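\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}

\title{Balanced allocation: the cost of isolating priorities\\ in the large-system limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At load $1-\varepsilon$, sending each job to the shortest of $d\ge2$ random queues cuts the mean queue depth from about $1/\varepsilon$ to about $\log_d(1/\varepsilon)$. Diwan, Raghavan and Upfal argue that this gain survives when jobs have priorities and each priority balances only its own jobs (the \emph{Independent} strategy). We determine how far this holds with $K$ preemptive priorities, exponential service times, and the number of servers tending to infinity.
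\begin{enumerate}
\item \textbf{Isolation}: Consider any strategy that places a job using only the current contents of $d$ random queues, ignoring jobs of lower priority. With arrival rates $\frac12,\frac14,\dots,2^{-K}$, every mean-field equilibrium has mean depth at least polynomial in $1/\varepsilon$, for each fixed $d$.
\item \textbf{The exponent}: For Independent we prove that the steady state converges to such an equilibrium, and we bound its mean depth for all arrival rates. For the rates above it is $\varepsilon^{-\Theta(1/d)}$, up to factors polynomial in $K$ and $d$.
\item \textbf{Equal rates}: With $K$ equal rates and $\varepsilon\le K^{-2}$, the mean depth of this equilibrium is $K^{1/2+\Theta(1/d)}\ln(1/\varepsilon)$, up to factors depending only on $d$.
\end{enumerate}
We also show that the queue depth formula stated for Independent fails for every priority except the highest.
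\end{abstract}

\section{Introduction}

Under preemptive priorities, a job is never delayed by less important work. It is therefore natural for a scheduler to ignore that work when it places the job. We call such a strategy \emph{isolating}: each priority behaves exactly as if the lower ones were absent.

Diwan, Raghavan and Upfal~\cite{DRU} study one such strategy, \emph{Independent}, in which a job joins the probed queue with the fewest jobs of its own priority. Let $\rho_k$ be the \emph{effective load} of priority $k$: its arrival rate divided by the capacity that the higher priorities leave. For two and three priorities, Theorems 2 and 4 of~\cite{DRU} state that the fraction of queues with at least $j$ jobs of priority $k$ tends to
\begin{equation}\label{eq:claim}
\rho_k^{(d^j-1)/(d-1)}.
\end{equation}
Their simulations, with three priorities, show little difference between Independent and strategies that read the total depth.

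Suppose that priority $k$ has rate $2^{-k}$ per server, for $k=1,\dots,K$. The spare capacity is $\varepsilon=2^{-K}$ and every effective load is $1/2$. The pattern \eqref{eq:claim} would give $O(K)$ jobs per server, and balancing the total depth does achieve $O(K)$. We prove that for fixed $d$ the number under Independent is exponential in $K$. So logarithmically many priorities are enough to remove the exponential advantage of two choices over one.

The reason is that the capacity left by higher priorities comes in clumps separated by long gaps. Take two clumps that are close together. If the lower priorities are cleared during the first, then few of their jobs can reach the server before the second, because each job makes only $d$ probes. So the two clumps tend to be passed down together. The effect recurs each time the remaining capacity falls by a constant factor, and the clumps grow geometrically.

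Section~\ref{sec:frame} sets up the model. The later sections are as follows.

\paragraph{Baseline:} Section~\ref{sec:base} recalls the classical result for total depth. It then proves that the steady state of Independent converges to a mean-field equilibrium as the number of servers grows.

\paragraph{Isolating strategies:} Section~\ref{sec:lower} gives a lower bound that is exponential in the sum $S$ of the effective loads of the higher priorities. It holds in every mean-field equilibrium of every isolating strategy that uses only the current contents of the $d$ probed queues. For Independent the exponent is $\Omega(S/d)$.

\paragraph{An upper bound:} Section~\ref{sec:upper} shows that the exponent for the limit of Independent is also $O(S/d)$, for all arrival rates.

\paragraph{Two mixtures of priorities:} Section~\ref{sec:all} applies the bounds to the halving rates above and to equal rates, the mixture tabulated in~\cite{DRU}.

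\medskip
Section~\ref{sec:related} discusses earlier work. Our constants are not optimized. The results concern growth in $K$ and do not conflict with the simulations for $K=3$.

\section{Framework}\label{sec:frame}

\subsection{The model}

There are $n$ servers and $K$ classes, class 1 having the highest priority. Class $k$ arrives as a Poisson process of rate $n\lambda_k$, with $\lambda_k>0$. Each server has a Poisson service clock of rate 1. A ring removes a job of the highest priority present, and is \emph{wasted} if the server is empty. Put
\[
x_k=1-\lambda_1-\dots-\lambda_k,\qquad \varepsilon=x_K>0,\qquad \rho_k=\frac{\lambda_k}{x_{k-1}},\qquad S_k=\rho_1+\dots+\rho_k ,
\]
with $x_0=1$ and $S_0=0$. Since $1-\rho_k=x_k/x_{k-1}$,
\begin{equation}\label{eq:S}
S_l-S_k\le\ln(x_k/x_l)\qquad(k\le l).
\end{equation}

An arriving job probes $d\ge2$ servers, uniformly with replacement, and joins one of them. A \emph{strategy} gives the probability of joining each probe as a function of the job's class and the current class counts at the probes. It is \emph{isolating} if, for a job of class $k$, this function involves only the counts of classes $1,\dots,k$.

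Independent, with ties broken uniformly among the probes, is isolating. So is the selfish rule that joins the probe with the fewest jobs of equal or higher priority, with random ties. The other three strategies in~\cite{DRU} read the total depth and are not isolating.

\subsection{Equilibria}

The state of a server is its vector of class counts $X=(X_1,\dots,X_K)$. Given a law $\pi$ on states, let
\[
a_k(\xi)=\lambda_k\sum_{i=1}^d\P(\text{a job of class $k$ joins probe $i$}),
\]
where in the $i$th term probe $i$ has state $\xi$ and the others have independent states of law $\pi$. The \emph{single-server chain} has arrival rates $a_k(\xi)$ and the service clock above. We call $\pi$ a (mean-field) \emph{equilibrium} if it is stationary for this chain.

If the stationary empirical distribution of the $n$ servers converges in probability to a deterministic probability law, then that law is an equilibrium. Indeed, the drift of the fraction of servers in a given state has mean zero, and it is a bounded continuous function of the empirical distribution.

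Fix an equilibrium of an isolating strategy. We write $\P,\E$ for the stationary single-server chain, $\P_\xi,\E_\xi$ for the chain started at $\xi$, and $\A$ for its generator. Let $Y_k=(X_1,\dots,X_k)$, $W_k=X_1+\dots+X_k$, and $W=W_K$. By isolation, each $Y_k$ is itself a Markov chain. We take $Y_0\equiv0$.

We have $a_k\le d\lambda_k$ and $\E a_k(X)=\lambda_k$. Balance the jumps of $W_k$ between $j$ and $j+1$ and sum over $j$. This gives $\P(Y_k=0)=x_k$. Every state leads to $0$, so the stationary law of $Y_k$ is unique.

\subsection{Idle time}

Let $T_k=\inf\{t\ge0:Y_k(t)=0\}$. For $q>0$ define
\[
R_k(q)=\int_0^\infty e^{-qt}\,\P_0(Y_k(t)=0)\,dt,\qquad h_{k,q}(y)=\E_y e^{-qT_k}.
\]
Thus $R_k(q)$ is the discounted time left to the lower classes, starting from an empty server. It decreases in $q$. By the strong Markov property, $R_k(q)h_{k,q}$ is the $q$-resolvent applied to $\one\{y=0\}$. Hence $h=h_{k,q}$ satisfies $h\le h(0)=1$ and
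\begin{equation}\label{eq:h}
\A h=qh-\frac{\one\{y=0\}}{R_k(q)},\qquad \E h(Y_k)=\frac{x_k}{qR_k(q)}.
\end{equation}

The chain $Y_k$ alternates between exponential idle periods, of some rate $\beta\le d$, and busy periods distributed as some variable $D$. All these periods are independent. (For $k=0$ take $\beta=0$.) A renewal argument gives
\begin{equation}\label{eq:ren}
\frac1{R_k(q)}=q+\beta\,\E(1-e^{-qD}),\qquad \frac1{x_k}=1+\beta\,\E D.
\end{equation}
In stationarity, the law of the zero set of $Y_k$ is invariant under time reversal. Also, $T_k$ has an atom $x_k$ at $0$ and density $\beta x_k\P(D>t)$ on $t>0$.

\section{Baseline: total depth, and the limit of Independent}\label{sec:base}

\subsection{Balancing the total depth (prior work)}

Suppose each job joins the probe with the smallest total depth, as in the strategy TotalThenMine of~\cite{DRU}. The histogram of total depths then evolves as in the supermarket model. Its limit law~\cite{VDK,Mitz} has mean
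\[
\sum_{j\ge1}(1-\varepsilon)^{(d^j-1)/(d-1)}\le\log_d(1/\varepsilon)+O(1),
\]
whatever the number of classes.

\subsection{The limit of Independent}

Under Independent, $a_k(\xi)=\alpha_k(\xi_k)$, where
\begin{equation}\label{eq:alpha}
\alpha_k(j)=\lambda_k\sum_{i=0}^{d-1}s_j^{\,i}\,s_{j+1}^{\,d-1-i},\qquad s_j=\pi(X_k\ge j).
\end{equation}
The function $\alpha_k$ is nonincreasing.

We couple copies of the single-server chain as follows. They share the service clock. For each class $k$ they share a unit-intensity Poisson process of points $(t,u)\in\mathbb R\times[0,d]$, and a copy accepts a job at time $t$ if $u\le\alpha_k(X_k(t-))$. This preserves the coordinatewise order, even if the upper copy uses larger functions $\alpha_k$. For services, note that if $\xi\le\xi'$, $\xi_k=\xi'_k$ and $\xi'$ serves class $k$, then so does $\xi$.

\begin{proposition}\label{prop:limit}
Under Independent the $n$-server system is positive recurrent. As $n\to\infty$, its stationary empirical distribution converges in probability to an equilibrium $\pi$.
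\end{proposition}

\begin{proof}
We use the standard finite-time law of large numbers for mean-field jump processes with bounded rates~\cite{GM,Graham}. It says that, from the empty state, the empirical distribution at a fixed time $t$ converges in probability to $\mu_t$. Here $\mu_t$ is the law of the single-server chain started empty whose rates at each time $u$ are computed from $\mu_u$.

\emph{The finite system.} Break ties in favor of the earliest probe, which does not change the law of the process. With common clocks and probes, the $n$-server system preserves the coordinatewise order. Let $Q^t$ be the system started empty at time $-t$, and let $Q_1^t$ be the state of server 1. Then $Q^t$ increases with $t$ to a limit $Q$, possibly infinite.

The mean depth of $Q^t_1(0)$ is nondecreasing in $t$, and its derivative is $\P(Q_1^t(0)=0)-\varepsilon$. So $\P(Q^t_1(0)=0)\ge\varepsilon$, and the same holds for $Q$. Finiteness of $Q_1(0)$ is invariant under time shifts, so by ergodicity of the clocks it has probability one. Thus $Q$ is a finite stationary version of the system. Flow balance gives $\P(Q_1(0)=0)=\varepsilon$.

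\emph{The equilibrium.} It follows that $\mu_t$ increases stochastically and that $\mu_t(0)\ge\varepsilon$. The rates \eqref{eq:alpha} computed from $\mu_t$ increase to limits $\alpha_k$. Let $\nu_t$ be the law at time $t$ of the chain with these limiting rates, started empty. The coupling gives $\mu_t\preceq\nu_t$ in stochastic order.

Now start the time-dependent chain empty at time $u$ and run it for time $t$. Its law is dominated by $\mu_{u+t}$ and tends to $\nu_t$ as $u\to\infty$. Hence, for every decreasing set $F$,
\[
\lim_{u\to\infty}\mu_u(F)\le\nu_t(F)\le\mu_t(F).
\]
Taking $F=\{0\}$ shows that the limiting chain has a stationary law $\pi$. The same inequalities then give $\mu_t\to\pi$. So $\pi$ is an equilibrium, and $\pi(0)=\varepsilon$.

\emph{Convergence.} Suppose $Q_1^t(0)\ne Q_1(0)$ and $Q_1^t(0)$ holds $m\le M$ jobs. With probability at least $e^{-d-1}/M!$, server 1 has no probes and exactly $m$ rings during $(0,1]$. In that case $Q_1^t(1)=0\ne Q_1(1)$. Therefore
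\[
\limsup_{n\to\infty}\P\big(Q_1^t(0)\ne Q_1(0)\big)\le\pi(W>M)+e^{d+1}M!\,\big(\mu_{t+1}(0)-\varepsilon\big).
\]
Let $t\to\infty$ and then $M\to\infty$.
\end{proof}

From now on, statements about Independent refer to this $\pi$. By Fatou's lemma, lower bounds on its means also hold for the $\liminf$ of the $n$-server stationary means.

For Independent the coupling gives $\P_0(Y_k(t)=0)\ge x_k$. Define the \emph{clump size}
\[
c_k=\int_0^\infty\big(\P_0(Y_k(t)=0)-x_k\big)\,dt .
\]
Then
\begin{equation}\label{eq:c}
R_k(q)-\frac{x_k}{q}\ \text{ increases to }c_k\text{ as }q\downarrow0,\qquad \E T_k=\frac{c_k}{x_k}.
\end{equation}
The second identity follows from \eqref{eq:h} by letting $q\downarrow0$ in $(1-\E h)/q$.

\section{Strategies that isolate priorities}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In any equilibrium of any isolating strategy, for every $k\ge0$ with $x_k\ge2\varepsilon$,
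\[
\E[X_{k+1}+\dots+X_K]\ \ge\ \frac{e^{\gamma S_k}}{32d^2}\,\ln\frac{x_k}{\varepsilon},\qquad\text{where }\gamma=\frac{e^{-3d}}{10}.
\]
For Independent the bound holds with $\gamma=1/(11d)$.
\end{theorem}

The first lemma shows that a clump left by the first $k$ classes is passed on to the later ones, and that it forces a backlog on them.

\begin{lemma}\label{lem:pass}
Let $k<l$, $p>0$, and $0<q\le p-dx_k/(1+R_k(p))$. Then
\[
\text{\rm(a)}\quad R_l(q)\ge R_k(p),\qquad\qquad
\text{\rm(b)}\quad \E[X_{k+1}+\dots+X_l]\ge\frac{x_k}{p}\ln\frac{qx_k}{px_l}.
\]
\end{lemma}

\begin{proof}
Write $R=R_k(p)$, $h=h_{k,p}(Y_k)$, $z=R/(1+R)$, and $Z=X_{k+1}+\dots+X_l$. The count $Z$ increases at a state-dependent rate $a\le dx_k$. It decreases at rate $\one\{Y_k=0,Z>0\}$. Let $f=hz^Z$. Since $1/z-1=1/R$, the service term cancels the last term of $\A h$ in \eqref{eq:h} unless $Z=0$. Thus
\begin{equation}\label{eq:test}
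\A f=\Big(p-\frac{a}{1+R}\Big)f-\frac{\one\{Y_l=0\}}{R}\ \ge\ qf-\frac{\one\{Y_l=0\}}R .
\end{equation}
Dynkin's formula gives $1=f(0)=\E_0\int_0^\infty e^{-qt}(qf-\A f)\,dt\le R_l(q)/R$, which is (a).

In stationarity, \eqref{eq:test} gives $q\E f\le x_l/R$. Jensen's inequality with weight $h\le1$, together with $\ln(1/z)\le1/R$, gives
\[
\E f\ge\E h\cdot\exp\Big(-\frac{\E Z}{R\,\E h}\Big).
\]
Substituting $R\,\E h=x_k/p$ gives (b).
\end{proof}

Say that \emph{level $k$ has scale $r$} if $R_k(4dx_k/r)\ge r$. In that case we may apply Lemma~\ref{lem:pass}(b) with $p=4dx_k/r$ and $q=3p/4$. If $x_k\ge2\varepsilon$, we get
\begin{equation}\label{eq:scale}
\E[X_{k+1}+\dots+X_K]\ge\frac r{4d}\ln\frac{3x_k}{4\varepsilon}\ge\frac r{8d}\ln\frac{x_k}\varepsilon .
\end{equation}
The next lemma shows that scales grow.

\begin{lemma}\label{lem:grow}
If level $k$ has scale $r$ and $x_l\le x_k/4$, then level $l$ has scale $(1+\eta)r$. Here $\eta=e^{-3d}/4$ in general, and $\eta=1/(4d)$ for Independent.
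\end{lemma}

\begin{proof}
Let $p=4dx_k/r$. We first show that
\begin{equation}\label{eq:gain}
R_k(p/2)\ge(1+\eta)r .
\end{equation}
For Independent, \eqref{eq:c} gives $R_k(p/2)\ge R_k(p)+x_k/p\ge r+r/(4d)$.

In general, put $\theta=e^{-3d}$. For all $u\ge0$,
\[
(1+\theta)(1-e^{-u})\le1-e^{-2u}+\frac{\theta u}{3d}.
\]
To see this, note that $(1+\theta)(1-e^{-u})-(1-e^{-2u})=(\theta-e^{-u})(1-e^{-u})$. This is nonpositive for $u\le3d$ and is always at most $\theta$. Take $u=pD/2$ and use \eqref{eq:ren}, noting that $\beta\E D\le1/x_k$:
\[
\frac{1+\theta}{R_k(p/2)}\le\frac1{R_k(p)}+\frac{\theta p}{6dx_k}\le\frac{1+2\theta/3}{r}.
\]
Since $(1+\theta)/(1+2\theta/3)\ge1+\theta/4$, this proves \eqref{eq:gain}.

Now $dx_k/R_k(p/2)\le p/4$, so Lemma~\ref{lem:pass}(a) gives $R_l(p/4)\ge R_k(p/2)\ge(1+\eta)r$. Finally, $4dx_l/((1+\eta)r)\le p/4$ and $R_l$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
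In both cases $1+\eta\ge e^{2.4\gamma}$ and $\gamma(\ln(8d)+2.4)\le\ln2$.

If $x_k>1/(8d)$, then $e^{\gamma S_k}\le2$ by \eqref{eq:S}. Lemma~\ref{lem:pass}(b) with $p=4dx_k$ and $q=3p/4$ gives the lower bound $\ln(x_k/\varepsilon)/(8d)$, which suffices.

Otherwise, set $k_0=k$. As long as $x_{k_i}\le1/(8d)$, let $k_{i+1}$ be the largest index with $x_{k_{i+1}}\ge4x_{k_i}$. Let $k_{N+1}$ be the last term of this sequence. In the sum $S_{k_i}-S_{k_{i+1}}$, the first effective load is at most 1, and the others total at most $\ln4$ by \eqref{eq:S}. Hence
\[
S_k\le\ln(8d)+2.4(N+1).
\]
By \eqref{eq:ren}, $R_{k_N}(q)\ge1/(q+d)$, so level $k_N$ has scale $1/(2d)$. Applying Lemma~\ref{lem:grow} $N$ times shows that level $k$ has scale $(1+\eta)^N/(2d)$, which is at least $e^{\gamma S_k}/(4d)$. Now use \eqref{eq:scale}.
\end{proof}

\paragraph{Significance:} Under \eqref{eq:claim}, a class would feel the higher priorities only through the capacity they leave. Theorem~\ref{thm:lower} shows that it also matters how that capacity was used up. The proof needs no monotonicity of the strategy, so a different rule for comparing the probes cannot avoid the exponential growth while remaining isolating.

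\section{An upper bound for Independent}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Under Independent, for all arrival rates and every $k\ge1$,
\[
\E X_k\le1+1200\,k\,e^{1500S_{k-1}/d}\,\ln\frac1{1-\rho_k}.
\]
\end{theorem}

The proof is an induction on the clump size, starting from $c_0=0$. Fix $k$ and assume $c_{k-1}<\infty$. Abbreviate
\[
Y=Y_{k-1},\quad T=T_{k-1},\quad x=x_{k-1},\quad B=1+c_{k-1},\quad Z=X_k,\quad\rho=\rho_k,\quad\alpha=\alpha_k .
\]
Let $s_j=\P(Z\ge j)$ and $\sigma_j=\rho s_j^d$. Balancing the jumps of $Z$ and using \eqref{eq:alpha}, we have for $j\ge1$
\begin{equation}\label{eq:flux}
\P(Y=0,Z=j)=\alpha(j-1)\P(Z=j-1)=x(\sigma_{j-1}-\sigma_j).
\end{equation}
Thus $\sigma_j=\P(Z>j\mid Y=0)$. Define two depths and a constant:
\[
v=\min\{j\ge0:\sigma_{j+1}<3/4\},\qquad w=\min\{j:s_j<1/2\},\qquad\kappa=d\,2^{1-d}\le\min\Big\{1,\frac9{4d}\Big\}.
\]
We have $v<w$, and \eqref{eq:alpha} gives
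\begin{equation}\label{eq:ab}
\alpha(j)\ge dx\sigma_{j+1}\ge\tfrac34dx\quad(j<v),\qquad\qquad\alpha(j)\le\kappa\rho x\quad(j\ge w).
\end{equation}

\subsection{The depth of one class}

\begin{lemma}\label{lem:depth}
The following bounds hold.
\begin{enumerate}
\item[\rm(a)] $\E Z\le1+107B\ln\frac1{1-\rho}$.
\item[\rm(b)] $\E(Z-w)^+\le1+27\kappa\rho B$.
\item[\rm(c)] $\sum_{j=v+1}^w(1-s_j)\le2+320\rho B/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three follow from the inequality
\begin{equation}\label{eq:key}
\sigma_{j-1}-\sigma_j\ge\frac{s_j^2(1-\sigma_j)}{20B}\qquad(j\ge1).
\end{equation}
To prove it, we may assume $s_j>0$. Put $\theta=s_j/4$, $q=\theta x/B$, $R=R_{k-1}(q)$ and $h=h_{k-1,q}(Y)$. Expand $\E\A(h\one\{Z\ge j\})=0$ and drop the nonnegative term due to arrivals of class $k$. By \eqref{eq:h} and \eqref{eq:flux},
\[
x(\sigma_{j-1}-\sigma_j)\ge q\E[h;Z\ge j]-\frac{x\sigma_{j-1}}R\ge\frac{x(1-\sigma_{j-1})}R-q(1-s_j).
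\]
Multiply by $R/x$ and add $\sigma_{j-1}-\sigma_j$ to both sides. By \eqref{eq:c}, $1+R\le B(1+1/\theta)\le5B/s_j$ and $qR/x\le1+\theta$. So
\[
\frac{5B}{s_j}(\sigma_{j-1}-\sigma_j)\ge s_j-\sigma_j-\theta(1-s_j).
\]
Since $d\ge2$, we have $\rho s_j^{d-1}\le\sqrt{\sigma_j}\le(1+\sigma_j)/2$, and hence $s_j-\sigma_j\ge s_j(1-\sigma_j)/2$. Also $1-s_j\le1-\sigma_j$. The right side is therefore at least $s_j(1-\sigma_j)/4$, which proves \eqref{eq:key}.

For $1\le j<w$, \eqref{eq:key} gives $1-\sigma_{j-1}\le(1-\frac1{80B})(1-\sigma_j)$. As $\sigma_0=\rho$, it follows that $w-1\le80B\ln\frac1{1-\rho}$.

For $j>w$ we have $\sigma_j\le1/4$. The mean value theorem gives $s_{j-1}^d-s_j^d\le\kappa(s_{j-1}^2-s_j^2)$. With $M=27\kappa\rho B$, \eqref{eq:key} yields $s_j^2\le M(s_{j-1}^2-s_j^2)$, so $s_j\le(1-\frac1{2M+2})s_{j-1}$. Thus $\sum_{j\ge w}s_j\le M+1$. This proves (b), and with the bound on $w$ it proves (a).

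For $v<j<w$, \eqref{eq:key} gives $\sigma_{j-1}-\sigma_j\ge1/(320B)$. Put $N=320\rho B$. If $i\ge1$ and $j=w-1-i>v$, then $s_j^d\ge i/N$. Hence $i\le N$ and $1-s_j\le\ln(N/i)/d$. These bounds sum to at most $N/d$. The terms $j=w-1$ and $j=w$ add at most 2, proving (c).
\end{proof}

Let $G_i(t)$ be the pure birth chain with rates $\alpha$, started at $i$ and independent of $T$.

\begin{lemma}\label{lem:busy}
For $0\le i<j$ we have $1-s_j\ge(1-\sigma_i)\,\P(G_i(T)<j)$. Equality holds for $i=0$, $j=1$.
\end{lemma}

\begin{proof}
Busy periods of $Y$ that begin with $Z\le i$ start at rate $\beta x(1-\sigma_i)$. During such a period, $Z$ is a pure birth chain independent of $Y$ and is dominated by $G_i$. Decomposing by the age of the current busy period,
\[
\P(Z<j)\ge x(1-\sigma_i)\Big(1+\beta\int_0^\infty\P(D>t)\,\P(G_i(t)<j)\,dt\Big).
\]
By the law of $T$ in Section~\ref{sec:frame}, the right side is $(1-\sigma_i)\P(G_i(T)<j)$. For $i=0$ and $j=1$ nothing has been discarded, because $Z$ cannot fall during a busy period.
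\end{proof}

The equality case reads
\[
\P(X_k\ge1)=1-(1-\rho_k)\,\E e^{-\alpha(0)T}.
\]
For $k\ge2$ this is strictly larger than $\rho_k$. So \eqref{eq:claim} fails already for two priorities, at $j=1$. The derivation in~\cite{DRU} treats the low-priority count as independent of the event that the server has no high-priority job, and they are not independent.

\subsection{Growth of the clumps}

\begin{lemma}\label{lem:rec}
We have $c_k\le c_{k-1}+\E X_k$ and $1+c_k\le(1+1500\rho_k/d)(1+c_{k-1})+11$.
\end{lemma}

\begin{proof}
\emph{Three copies.} Couple three copies of $Y_k$. The \emph{upper} copy $(Y,Z)$ is stationary. The \emph{middle} copy $(Y,Z^\circ)$ has the same $Y$ and has $Z^\circ(0)=0$. The \emph{lower} copy starts empty. They remain ordered, and $c_k$ is the expected number of rings wasted by the lower copy but not by the upper one.

Since $\alpha$ is nonincreasing, the lower copy accepts every job of class $k$ that the middle copy accepts. Both start with no such jobs, and the lower copy never holds more. So by any time it has served at least as many. Its excess of wasted rings over the middle copy is thus at most its excess of rings that find classes $1,\dots,k-1$ absent. The latter excess has total mean $c_{k-1}$. Hence $c_k\le c_{k-1}+\Delta$, where $\Delta$ is the expected number of rings wasted by the middle copy but not by the upper one.

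The gap $Z-Z^\circ$ never increases, and each ring counted by $\Delta$ reduces it by one. So $\Delta\le\E Z$, which is the first claim.

\emph{Closing the gap.} Fix $t\ge0$, and let $\tau$ be the first time at or after $t$ with $Y=0$. Then $\tau-t$ is distributed as $T$. Let $I(t)$ be the expected number of rings wasted by the middle copy in $[0,t]$. No ring in $(t,\tau]$ is wasted, so
\[
\Delta\le I(t)+\E[Z(\tau)-Z^\circ(\tau)].
\]
Start a pure birth chain $G$ from $v+1$ at time $t$, driven by the same arrival points. The quantity $(G-Z^\circ)^+$ does not increase on $[t,\tau]$. Therefore
\[
Z(\tau)-Z^\circ(\tau)\le(Z(\tau)-w)^++(w-G(\tau))^++1+(v-Z^\circ(t))^+ .
\]
By Lemma~\ref{lem:depth}(b), \eqref{eq:ab} and \eqref{eq:c},
\[
\E(Z(\tau)-w)^+\le1+27\kappa\rho B+\kappa\rho x\,\E T\le1+63\rho B/d .
\]
By Lemma~\ref{lem:busy} with $i=v+1$, and Lemma~\ref{lem:depth}(c),
\[
\E(w-G(\tau))^+=\sum_{j=v+2}^w\P(G_{v+1}(T)<j)\le4\sum_{j=v+2}^w(1-s_j)\le8+1280\rho B/d .
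\]
The second claim will follow once we find $t$ with
\begin{equation}\label{eq:fill}
I(t)+\E(v-Z^\circ(t))^+\le1+70\rho B/d .
\end{equation}

\emph{Filling to depth $v$.} If $v=0$, take $t=0$. Otherwise $\rho\ge3/4$. Put
\[
a=\frac{3dx}4,\qquad t=\frac{10v}a,\qquad q=\frac{dx}{10B},\qquad R=R_{k-1}(q),\qquad z=\frac R{1+R},
\]
and $h=h_{k-1,q}$. By \eqref{eq:h} and \eqref{eq:c},
\[
R\,\E h(Y)=\frac xq=\frac{10B}d,\qquad1+R\le6B,\qquad q(1+R)\le qB+x\le\frac{4a}5 .
\]
Let $U$ be the walk from $0$ that steps up at the class-$k$ points with mark at most $a$, and down at the rings that find $Y=0$. Let $Z^*$ make the same steps, except those that would leave $\{0,\dots,v\}$. By \eqref{eq:ab}, $Z^*\le Z^\circ$.

The computation in \eqref{eq:test} gives
\[
\A\big(h(Y)z^{Z^*}\big)\le qz^vh(Y)-\one\{Y=0,Z^*=0\}/R .
\]
Integrate over $[0,t]$ and use $vz^v\le(1+R)/e$. This gives
\[
I(t)\le\frac xq+xtz^v\le\frac{40B}d .
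\]

Next, split the arrival points to write $U=U'+P$. Here $P$ is a Poisson process of rate $a/5$, and $U'$ steps up at rate $4a/5$. Consider the last visit of $Z^*$ to $v$ before $t$, if there is one. Whether or not there is,
\[
v-Z^*(t)\le(v-P(t))^++\max_{u\le t}\big(U'(u)-U'(t)\big).
\]
Since $P(t)$ is Poisson with mean $2v$, the first term has mean at most $\E(2v-P(t))^2/(4v)=1/2$.

By time reversal of the zero set of $Y$ and of the clocks, the second term is distributed as $\max_{u\le t}(-U'(u))$. The process $h(Y)z^{U'}$ is a nonnegative supermartingale, because its drift is $q-\frac{4a}{5(1+R)}\le0$ times its value. When $U'$ first reaches $-i$ we have $Y=0$, so the supermartingale equals $z^{-i}$. Thus $U'$ reaches $-i$ with probability at most $z^i\E h(Y)$. Summing over $i\ge1$ bounds the mean of the second term by $R\,\E h(Y)=10B/d$.

The left side of \eqref{eq:fill} is therefore at most $1/2+50B/d$. Since $\rho\ge3/4$, this proves \eqref{eq:fill}.
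\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:rec} and induction give $1+c_k\le(1+11k)e^{1500S_k/d}$. Insert this, for $k-1$, in Lemma~\ref{lem:depth}(a).
\end{proof}

\paragraph{Significance:} The first $k$ classes form a system of their own, so Theorem~\ref{thm:lower} applies to them. Under Independent, every class with $\rho_k\ge1/2$ therefore satisfies
\[
\frac{e^{S_{k-1}/(11d)}}{32d^2}\ \le\ \frac{\E X_k}{\ln\frac1{1-\rho_k}}\ \le\ 1202\,k\,e^{1500S_{k-1}/d}.
\]
Up to polynomial factors, the cost of the higher priorities is $\exp(\Theta(S_{k-1}/d))$, whatever their rates.

\section{Combining the bounds}\label{sec:all}

\subsection{Halving rates}

\begin{corollary}\label{cor:half}
Let $\lambda_k=2^{-k}$ for $k\le K$, so that $\varepsilon=2^{-K}$. Every equilibrium of every isolating strategy has $\E W\ge\varepsilon^{-\gamma/2}/(50d^2)$, where $\gamma=e^{-3d}/10$. Under Independent,
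\[
\frac{\varepsilon^{-1/(22d)}}{50d^2}\ \le\ \E W\ \le\ 1200K^2\,\varepsilon^{-1100/d}.
\]
\end{corollary}

\begin{proof}
Here $S_k=k/2$. Use Theorem~\ref{thm:lower} with $k=K-1$, and sum Theorem~\ref{thm:upper} over the classes.
\end{proof}

\subsection{Equal rates}

With equal rates there is a second loss. Most classes are absent from most servers, so most comparisons are ties.

\begin{theorem}\label{thm:equal}
Let $K\ge2$, $\varepsilon\le K^{-2}$, and $\lambda_k=(1-\varepsilon)/K$ for all $k$. There is a constant $C_d$, depending only on $d$, such that under Independent
\[
C_d^{-1}K^{\frac12+\frac1{20d}}\ \le\ \frac{\E W}{\ln(1/\varepsilon)}\ \le\ C_d\,K^{\frac12+\frac{750}d}.
\]
\end{theorem}

\begin{proof}
We have $i/K\le x_{K-i}\le(i+1)/K$. Also $x_{K-1}\ge2\varepsilon$ and $\ln(x_{K-1}/\varepsilon)\ge\frac12\ln(1/\varepsilon)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} cover any bounded range of $K$, so assume that $K$ is large in terms of $d$. Put $m=\lceil2\sqrt{dK}\rceil$.

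\emph{The first $K-m$ classes.} By \eqref{eq:alpha},
\begin{equation}\label{eq:ties}
\alpha_k(j)\le\alpha_k(0)\le\lambda_k+\frac dK\min\{1,\E X_k\}.
\end{equation}
We claim that $1+\E W_k\le2/x_k$ for $k\le K-m$. This holds for $k=0$. If it holds for $k-1$, then the total arrival rate of the first $k$ classes is always at most
\[
1-x_k+\frac{2d}{Kx_k}\le1-\frac{x_k}2,
\]
because $x_k^2\ge4d/K$. Comparison with an $M/M/1$ queue proves the claim for $k$. With the first part of Lemma~\ref{lem:rec}, we get
\[
1+c_{K-m}\le1+\E W_{K-m}\le\sqrt K .
\]

\emph{Upper bound.} By \eqref{eq:S}, $S_{K-1}-S_{K-m}\le\ln(m+1)$. The second part of Lemma~\ref{lem:rec} then gives
\[
1+c_k\le(\sqrt K+11m)(m+1)^{1500/d}\qquad(K-m\le k<K).
\]
Sum Lemma~\ref{lem:depth}(a) over the last $m$ classes. The logarithms add up to at most $\ln(1/\varepsilon)$.

\emph{Lower bound.} By \eqref{eq:ties}, the total arrival rate at a server never exceeds $1+d(\sqrt K+m)/K$. This is at most $1+b$, where $b=4d^{3/2}/\sqrt K\le1/2$. For $f=(1+2b)^{-W}$,
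\[
\A f\ge\Big(2b-\frac{2b(1+b)}{1+2b}\Big)f-2b\one\{W=0\}\ge b^2f-2b\one\{W=0\}.
\]
As in Lemma~\ref{lem:pass}(a), this gives $R_k(b^2)\ge R_K(b^2)\ge1/(2b)$ for every $k$. Hence level $k$ has scale $1/(2b)$ whenever $x_k\le b/(8d)$, and in particular whenever $x_k\le1/(2\sqrt K)$.

Let $N$ be the largest integer with $8^N\le\sqrt K/4$. Then level $K-8^N$ has scale $1/(2b)$. Since $x_{K-8^i}\le x_{K-8^{i+1}}/4$, Lemma~\ref{lem:grow} shows that level $K-1$ has scale $(1+\frac1{4d})^N/(2b)$. Finally, $1+\frac1{4d}\ge8^{1/(10d)}$ and $8^N>\sqrt K/32$, so \eqref{eq:scale} gives the lower bound.
\end{proof}

\paragraph{Significance:} In both examples, balancing the total depth gives $O(\ln(1/\varepsilon))$ with two probes. With halving rates, Independent needs $d$ of order $K/\ln K$ to make the mean depth polylogarithmic in $1/\varepsilon$, and that many probes suffice. With equal rates and fixed $d$, it loses a power of $K$ strictly larger than the square root.

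\section{Related work}\label{sec:related}

\subsection{The supermarket model in heavy traffic}

The limit law for one class is due to Vvedenskaya, Dobrushin and Karpelevich~\cite{VDK} and to Mitzenmacher~\cite{Mitz}. Hellemans and Van Houdt~\cite{HVH} prove $\ln(1/\varepsilon)$ scaling for a range of mean-field policies. Bramson, Lu and Prabhakar~\cite{BLP} show that power-law service times can destroy the doubly exponential tail. Here service times are exponential, and the long interruptions are produced by the priorities themselves. Li et al.~\cite{Li} study servers with vacations, and Kalimulina~\cite{Kal} studies critically loaded servers in rapidly switching random environments.

\subsection{Priorities}

The closest work is~\cite{DRU}, which supplies the model and the Independent strategy. Its Section 8.3 surveys earlier models with two priorities. Mitzenmacher and Dell'Amico~\cite{MD} simulate jobs that choose among sampled queues by looking only at the work that would be ahead of them, and observe that this selfishness hurts. Theorem~\ref{thm:lower} proves an effect of this kind for static priorities. We know of no earlier lower bound for these strategies that grows with the number of priorities.

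Grosof, Scully and Harchol-Balter~\cite{GSH} balance each size class separately and obtain heavy-traffic optimality for a fixed number of servers. Their dispatcher keeps counters of past assignments and may choose any server. Our lower bound does not cover such policies.

\subsection{Techniques}

Proposition~\ref{prop:limit} uses the backward construction of Loynes~\cite{Loynes}. The coupling in which gaps never grow is the single-server form of one used by Luczak and McDiarmid~\cite{LM}. The function $hz^Z$ is a Markov-modulated version of Kingman's exponential martingale~\cite{King}. The new steps are its iteration through the priority levels (Lemma~\ref{lem:grow}) and the matching recursion for the clump size (Lemma~\ref{lem:rec}).

\section{Conclusions}

For a scheduler that sees only the current contents of a fixed number of random queues, isolating the priorities is incompatible with a mean-field depth of $O(\ln(1/\varepsilon))$ uniformly in $K$. For Independent, the loss is governed by the sum of the effective loads divided by $d$.

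Three questions remain open. With halving rates, we place the best exponent of an isolating strategy only between $e^{-O(d)}$ and $O(1/d)$. For strategies other than Independent, we bound every equilibrium but do not prove that the finite systems converge to one. Finally, we do not know whether using the total depth only to break ties, as two of the strategies in~\cite{DRU} do, restores logarithmic depth uniformly in $K$.

\end{document}
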